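\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ow}{\overline{w}}

\title{Generalized Varying Coefficient Mediation Models\\ with Unrestricted Direct Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the sensitivity of mediation analysis with a binary outcome to omitted predictors, we ask whether a varying indirect effect can be recovered when the direct term is only assumed to be bounded. We answer this for every totally positive link, a class containing the logit, probit and complementary log-log links, when the mediator has tails no lighter than normal. The usual nonparametric rate is attainable if and only if the link satisfies a M\"untz summability condition. It is attainable up to a factor $n^{o(1)}$ if and only if the link is not probit. For probit, no estimator converges faster than $1/\log n$. For a subclass containing the logit link, we determine the logarithm of the minimax loss factor, including its leading constant. The estimator never estimates the direct effect, and it yields uniformly valid confidence intervals.
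\end{abstract}

\section{Introduction}

Mediation analysis separates the effect of an exposure into a part carried by a mediator and a direct remainder. Following Baron and Kenny (1986), the first part is usually measured by a product of two regression coefficients. Letting the coefficients depend on time or on an effect modifier gives varying indirect effects (Cai et al., 2022). Liu et al.\ (2022) extended this construction to discrete outcomes through the generalized varying coefficient mediation model (GVCMM). They used it to study how self-efficacy alters the path from economic stress, through depressed affect, to a business owner's intention to withdraw. Their theory places every coefficient function, including the direct effect, in a fixed spline space.

For a binary outcome such as withdrawal, the assumption on the direct effect matters. Under the identity and log links, an independent predictor can be omitted without changing the mediator coefficient (Gail et al., 1984). Under the logit and probit links, omitting it attenuates that coefficient (Yatchew and Griliches, 1985; Neuhaus and Jewell, 1993). If the omitted variation changes with the modifier, a constant indirect effect will appear to vary. This is the objection of Allison (1999) and Mood (2010) to comparing such coefficients across groups. One would therefore like to learn the indirect effect with no model for the direct part.

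Existing methods do not do this. Two-step smoothing (Fan and Zhang, 1999) and higher-order orthogonal scores (Mackey et al., 2018; Bonhomme et al., 2024) need a consistent estimate of the nuisance term. Doubly robust odds ratio estimators need a model for the baseline risk or for the mediator given the outcome (Tchetgen Tchetgen et al., 2010). Recent work on latent variation in logistic regression treats likelihood estimation of mixtures (Li et al., 2026) and normal measurement error (Yang and Wu, 2026). The closest work is that of Ishwaran (1996a,b, 1999) on the scale of a directly observed location mixture. He studied noise that is a series of exponential variables, related rates to tail constraints on the mixing law, obtained optimal rates for Weibull mixtures, and gave conditions for vanishing information. In our problem only a binary response is seen, the scale is a function, and the mixing law may change arbitrarily with the covariates.

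We classify all totally positive links by the cost of leaving a bounded direct term unspecified. The cost is a constant factor for some links and an unbounded but subpolynomial factor for the others, with probit as the sole exception. In particular, logit and probit, often treated as interchangeable, behave very differently. The unboundedness of the mediator, which Liu et al.\ (2022) describe as an obstacle, supplies the information that we use. Our construction borrows inverse density weighting from Lewbel (2000), the inversion of convolution transforms from Hirschman and Widder (1955), and the absorption of a change of scale into a random intercept from Ishwaran (1996a) and Wang and Louis (2003).

Section 2 presents the model, the estimator and the theory. Section 3 works out the common links, Section 4 concludes, and Section 5 contains the proofs.

\section{Modeling Procedures}

We observe a binary response $y$, a mediator $m$, an exposure vector $\bm x$ with first entry 1, and a modifier $u\in[0,1]$. They satisfy
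\begin{align}
P(y=1\mid u,\bm x,m,d)&=\mu\{\alpha(u)m+d\},\\
m&=\bm\Gamma(u)^T\bm x+\epsilon .
\end{align}
The direct term $d$ is unobserved and may depend in any way on $(u,\bm x)$ and on omitted predictors. The GVCMM is the case $d=\bm\alpha_1(u)^T\bm x$. As in that model, the indirect effect on the link scale is $\bm\beta(u)=\bm\Gamma(u)\alpha(u)$. Writing $c=d+\bm\beta(u)^T\bm x$, the success probability is $\mu\{\alpha(u)\epsilon+c\}$.

The known inverse link $\mu$ is the distribution function of a nondegenerate variable
\begin{equation}\label{Z}
Z=\nu+\sigma N+\sum_j\frac{1-\xi_j}{\lambda_j},\qquad 0<|\lambda_1|\le|\lambda_2|\le\cdots,\quad \sum_j\lambda_j^{-2}<\infty .
\end{equation}
Here $N$ is standard normal, the $\xi_j$ are standard exponential, and all are independent. By Schoenberg (1951), these are exactly the laws with totally positive densities. Their Laplace transform is
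\begin{equation}\label{Lap}
\mathcal L(z)=\E e^{-zZ}=e^{-\nu z+\sigma^2z^2/2}\prod_j\frac{e^{-z/\lambda_j}}{1-z/\lambda_j}.
\end{equation}
The link is \emph{probit} if the sequence $(\lambda_j)$ is empty. Otherwise we take $\lambda_1>0$, replacing $(y,m)$ by $(1-y,-m)$ if necessary. We call the link \emph{regular} if $\sigma=0$ and $\inf_j|\lambda_j|/j>0$. Define
\[
L(\tau)=\sum_{|\lambda_j|\le\tau}|\lambda_j|^{-1},\qquad L_n=L(\log n).
\]

\subsection{Estimation Procedures}

Suppose that $\epsilon$ has a positive density $f$ and is independent of $(u,\bm x,d)$. For a smooth compactly supported $\psi$ and a trial slope $a>0$, put $Y^0(a)=y\,a\psi(a\epsilon)/f(\epsilon)$. Then
\begin{equation}\label{H}
\E\{Y^0(a)\mid u,\bm x,d\}=H\{\alpha(u)/a,\,c\},\qquad H(r,c)=\int\psi(t)\mu(rt+c)\,dt .
\end{equation}
We choose $\psi$ so that, for all $c$ in a bounded interval, $H(1,c)$ is negligible and $H(r,c)$ is positive when $r<1$.

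Fix $\eta\in(0,1/4)$ and large constants $K_0,C_1$. Let $U/(1+\eta)$ be standard exponential conditioned to lie in $[0,K_0]$, and let $X_0$ have a $C^\infty$ density supported in $[0,1]$. For a threshold $\tau$, put
\[
t_n=\frac\tau2\sum_{|\lambda_j|>\tau}\lambda_j^{-2}+\frac{2\log n}{\tau},
\]
and define $\psi$ by
\begin{equation}\label{psi}
\int\psi(t)e^{zt}dt=z\,e^{z(\nu-C_1-t_n)}\,\E e^{-zX_0}\prod_{|\lambda_j|\le\tau}(1-z/\lambda_j)\,e^{z/\lambda_j}\,\E e^{-zU/|\lambda_j|}.
\end{equation}
If $\sigma>0$, take an even integer $K$ and replace $\psi(t)$ by
\begin{equation}\label{psiG}
2^{-K}\sum_{i=0}^K(-1)^i\binom Ki e^{\sigma^2(K-2i)^2/(2K)}\,\psi\{t+\sigma^2(K-2i)/\sqrt K\}.
\end{equation}
For regular links we use $\tau=\log n$. For the others, $\tau$ and $K$ are specified in Section 5.1. Let $[-T_n,T_n]$ contain the support of $\psi$.

We have $2n$ independent observations and a target point $u_0\in[0,1]$. The constants $s,s',\ua,\oa,C_0$ below are those of Section 2.2.

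\emph{Step 1.} From the first half of the sample, compute the local polynomial least squares estimate $\hat{\bm\Gamma}$ with degree $\lceil s'\rceil-1$, uniform kernel and bandwidth $n^{-1/(2s'+1)}$. Truncate its entries to $[-C_0,C_0]$. On the second half, indexed by $i\le n$, form $\hat\epsilon_i=m_i-\hat{\bm\Gamma}(u_i)^T\bm x_i$. Let $\hat f$ be a kernel density estimate from these residuals, tuned to smoothness $s'\vee1$. Set
\[
Y_i(a)=\frac{y_i\,a\psi(a\hat\epsilon_i)}{\hat f(\hat\epsilon_i)\vee f_*},\qquad f_*=C_0^{-1}\exp\{-C_0(2T_n/\ua)^2\}.
\]

\emph{Step 2.} For a bandwidth $h$, let $\mathcal U_h=[u_0-h,u_0+h]\cap[0,1]$. Let $\bm b(u)$ have entries $\{(u-u_0)/h\}^l$, $0\le l<s$, and define
\[
\hat{\bm M}(\bm a)=\frac1{nh}\sum_{u_i\in\mathcal U_h}\bm b(u_i)\,Y_i\{\bm a^T\bm b(u_i)\}.
\]
Put $\Delta_n=n^{-s'/(2s'+1)}$ and fix $\zeta>0$ such that, for large $n$,
\begin{equation}\label{zeta}
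h^{s\wedge1}+(nh)^{-1/2}+\Delta_n\le n^{-3\zeta}.
\end{equation}
With $\bm e_1$ the first unit vector, let $\tilde a$ be the largest $a\in[\ua,\oa]$ satisfying $\bm e_1^T\hat{\bm M}(a\bm e_1)\le n^{-2\zeta}$, or $\ua$ if there is none.

\emph{Step 3.} Let $\hat{\bm a}$ be the root of $\hat{\bm M}$ in the ball $|\bm a-\tilde a\bm e_1|\le n^{-\zeta}$, or $\tilde a\bm e_1$ if there is no unique root. The estimates are $\hat\alpha(u_0)=\bm e_1^T\hat{\bm a}$ and $\hat{\bm\beta}(u_0)=\hat{\bm\Gamma}(u_0)\hat\alpha(u_0)$.

\subsection{Asymptotic Theory}

Fix $C_0\ge1$, $B>0$, $s,s'>0$ and $0<\ua<\oa<C_0$. Let $\mathcal H(s)$ consist of the functions whose derivatives of order at most $\ell=\lceil s\rceil-1$ are bounded by $C_0$, the last being $(s-\ell)$-H\"older with constant $C_0$. We use the following conditions.

\begin{itemize}
\item[\textbf{C1.}] The density of $u$ lies in $[C_0^{-1},C_0]$, $|\bm x|\le C_0$, and the eigenvalues of $\E(\bm x\bm x^T\mid u)$ are at least $C_0^{-1}$.
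\item[\textbf{C2.}] $\alpha\in\mathcal H(s)$, $\ua\le\alpha\le\oa$, and the entries of $\bm\Gamma$ belong to $\mathcal H(s')$.
\item[\textbf{C3.}] $\epsilon$ is independent of $(u,\bm x,d)$, $\E\epsilon=0$ and $\E\epsilon^2\le C_0$. Its density satisfies $f\in\mathcal H(s'\vee1)$ and $f(e)\ge C_0^{-1}\exp(-C_0e^2)$.
\item[\textbf{C4.}] $|c|\le B$.
\item[\textbf{C5.}] $f$ is symmetric and nonincreasing on $[0,\infty)$, and $Q=-\log f$ is regularly varying at infinity.
\end{itemize}

Condition \textbf{C3} excludes mediator--outcome confounding. Condition \textbf{C4} is the only further restriction on the direct term, and it holds in a GVCMM with bounded exposures and coefficients. Some such restriction is needed: by (\ref{bridge}) below, an unbounded $c$ can compensate exactly for any increase in $\alpha$. Condition \textbf{C5} is used only in Theorem \ref{sharp}. It covers normal, logistic and Student errors.

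Fix $f$ and the law of $(u,\bm x)$, and let $\mathcal P$ be the class of models satisfying \textbf{C1}--\textbf{C4}. The minimax error is
\[
R_n=\inf\Big\{r:\ \inf_{\tilde{\bm\beta}}\sup_{\mathcal P}P\big(|\tilde{\bm\beta}-\bm\beta(u_0)|>r\big)\le\tfrac14\Big\}.
\]
We compare it with $r_n=n^{-s/(2s+1)}$, the usual rate for a function of smoothness $s$ (Stone, 1980).

\begin{theorem}[Classification of Links]\label{class}
Assume \textbf{C1}--\textbf{C4} and $s'>s$.
\begin{itemize}
\item[(a)] If $\sigma=0$ and $\sum_j|\lambda_j|^{-1}<\infty$, then $R_n\asymp r_n$.
\item[(b)] For every other link except probit, $R_n/r_n\to\infty$ and $R_n/r_n=n^{o(1)}$.
\item[(c)] For the probit link, $\liminf_n R_n\log n>0$.
\end{itemize}
\end{theorem}

The summability condition in (a) is the one in the M\"untz--Sz\'asz theorem. When it fails, the speed of divergence determines the loss.

\begin{theorem}[Convergence Rate]\label{sharp}
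Assume \textbf{C1}--\textbf{C5} and $s'>s$. Let the link be regular with $\sum_j|\lambda_j|^{-1}=\infty$, and put
\[
\kappa_n=\lambda_1L_n+Q(L_n/\ua).
\]
Then
\[
R_n\le\big[n\exp\{-(1+o(1))\kappa_n\}\big]^{-s/(2s+1)},
\]
and equality holds if the $\lambda_j$ take both signs.
\end{theorem}

The effective sample size is thus about $ne^{-\lambda_1L_n}f(L_n/\ua)$. Roughly, this counts the subjects who respond although their mediator error is near $-L_n/\ua$.

The upper bounds in both theorems come from $\hat{\bm\beta}$, with $\eta$ arbitrarily small in Theorem \ref{sharp}. The lower bounds already hold in the original GVCMM with a bounded measurable $\bm\alpha_1$, even when $\bm\Gamma$ and $f$ are known. If $s'\le s$, Lemma \ref{linear} below gives the rate $\Delta_nn^{o(1)}$ for every link except probit.

The upper bounds rest on two lemmas. Let $w(c)=-\partial_rH(1,c)$ and $\ow=\sup_{|c|\le B}w(c)$. Throughout, $C$ denotes constants not depending on $n$ or on the member of $\mathcal P$, and $O_p$ terms are uniform over $\mathcal P$.

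\begin{lemma}\label{kernel}
For every link except probit, the tuning constants can be chosen so that the following hold for large $n$, uniformly in $|c|\le B$.
\begin{itemize}
\item[(i)] $T_n=o(\sqrt{\log n})$, and $\psi,\psi',\psi''$ are bounded by $n^{o(1)}$.
\item[(ii)] $|H(1,c)|\le n^{-1+o(1)}$.
\item[(iii)] There is $\uw=n^{-o(1)}$ such that $H(r,c)\ge\uw(1-r)$ for $\ua/\oa\le r\le1$, and $w(c)\ge\uw/2$.
\item[(iv)] If the link is regular, then $T_n\le C(1+L_n)$, $\uw\ge C^{-1}e^{-(1+\eta)\lambda_1L_n}$ and $\ow\le Ce^{-(1-\eta)\lambda_1L_n}$. Moreover, for some $L'\in[L_n,(1+\eta)L_n+C]$ and every $D>0$,
\[
|\psi(t)|\le C_D\exp\{-D(t+L')^2\}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{linear}
Assume \textbf{C1}--\textbf{C4} and (\ref{zeta}), with a link other than probit. Define
\[
\bm A=\frac1h\E\Big[1_{\mathcal U_h}(u)\bm b(u)\bm b(u)^T\frac{w(c)}{\alpha(u)}\Big],\qquad
\bm\Xi=\frac1{nh}\sum_{u_i\in\mathcal U_h}\bm b(u_i)Y_i^0\{\alpha(u_i)\}.
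\]
Then $\|\bm A^{-1}\|\le C/\uw$, $|\hat{\bm\Gamma}(u_0)-\bm\Gamma(u_0)|=O_p(\Delta_n)$, and
\[
\hat\alpha(u_0)-\alpha(u_0)=-\bm e_1^T\bm A^{-1}\bm\Xi+O_p\big\{(\ow/\uw)h^s+n^{o(1)}\Delta_n+n^{-\zeta/2}(nh)^{-1/2}\big\}.
\]
\end{lemma}

For inference, let $\hat{\bm A}$ be the Jacobian of $\hat{\bm M}$ at $\hat{\bm a}$, and set
\[
\hat{\bm\Sigma}=\frac1{nh}\sum_{u_i\in\mathcal U_h}\bm b(u_i)\bm b(u_i)^TY_i\{\hat{\bm a}^T\bm b(u_i)\}^2,\qquad
\hat v=\frac{\bm e_1^T\hat{\bm A}^{-1}\hat{\bm\Sigma}\hat{\bm A}^{-1}\bm e_1}{nh}.
\]

\begin{theorem}[Asymptotic Distribution]\label{clt}
Assume \textbf{C1}--\textbf{C4}, with a link other than probit. Let $h=n^{-\gamma}$, where $1/\{2(s\wedge s')+1\}<\gamma<1$. Then
\[
\frac{\hat\beta_l(u_0)-\beta_l(u_0)}{\hat\Gamma_l(u_0)\sqrt{\hat v}}\overset{D}{\to}N(0,1),
\]
uniformly over any subset of $\mathcal P$ on which $|\Gamma_l(u_0)|$ is bounded away from zero.
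\end{theorem}

\section{Examples}

\emph{Example I (Logit link).} Here $\mathcal L(z)=\pi z/\sin\pi z$, so the $\lambda_j$ are $\pm1,\pm2,\ldots$ and $L_n=2\log\log n+O(1)$. By Theorem \ref{sharp}, leaving the direct effect unspecified divides the sample size by the following factors.
\begin{center}
\begin{tabular}{ll}
\hline
Mediator error & Minimax factor\\
\hline
Student, more than two degrees of freedom & $(\log n)^{2+o(1)}$\\
Logistic with scale $\varsigma$ & $(\log n)^{2+2/(\ua\varsigma)+o(1)}$\\
$N(0,\varsigma^2)$ & $\exp\{(2+o(1))(\log\log n)^2/(\ua\varsigma)^2\}$\\
\hline
\end{tabular}
\end{center}
Theorem \ref{sharp} is also exact for the links of Prentice (1976), whose densities are proportional to $e^{p_1t}/(1+e^t)^{p_1+p_2}$. For these, $L_n=2\log\log n+O(1)$ and $\lambda_1=p_1\wedge p_2$.

\emph{Example II (Complementary log-log link).} Here $\lambda_j=j$ and $L_n=\log\log n+O(1)$. The usual rate is unattainable. With Student errors, the sample size is divided by at most $(\log n)^{1+o(1)}$.

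\emph{Example III (Links with no loss).} The Laplace link has $(\lambda_j)=(1,-1)$ and falls under Theorem \ref{class}(a). So do infinitely smooth links such as the one with $\lambda_j=j^2$.

\emph{Example IV (Probit link).} No polynomial rate is possible. Adding an independent exponential variable of arbitrarily small scale to the latent normal noise restores the rate $r_nn^{o(1)}$.

\section{Conclusion}

For every totally positive link except probit, the varying indirect effect can be estimated at nearly the usual rate, with valid confidence intervals, although the direct effect is left unspecified. The M\"untz condition decides whether there is any loss.

The results concern one mediator whose coefficient has known sign and is bounded away from zero, and they use a known bound $B$. They do not cover links with polynomial tails, such as the cauchit. We have not proved equality in Theorem \ref{sharp} when all $\lambda_j$ have one sign. The tuning is designed for asymptotic theory, and its finite-sample behavior remains to be studied.

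\section{Technical Proofs of the Main Results}

We first record some properties of the link. Let $k$ be the density of $Z$. Conditioning on every term of (\ref{Z}) except $\xi_1$ shows that $e^{-\lambda_1t}k(t)$ is nonincreasing. Hence
\begin{equation}\label{shift}
k(t+v)\le e^{\lambda_1v}k(t),\qquad \mu(t+v)\le e^{\lambda_1v}\mu(t),\qquad v\ge0 .
\end{equation}
If some $\lambda_j$ is negative, let $\lambda_-$ be the negative one closest to zero. Then $k(-t)$ and $1-\mu(-t)$ satisfy (\ref{shift}) with $|\lambda_-|$ in place of $\lambda_1$.

Let $0<r\le1$, and let $\iota_j\sim\mathrm{Bernoulli}(1-r)$, $\xi_j'\sim\mathrm{Exp}(1)$ and $N'\sim N(0,1)$ be further independent variables. Comparing Laplace transforms shows that $\xi_j/r$ has the law of $\xi_j+\iota_j\xi_j'/r$. Therefore $Z/r$ has the law of $Z-W_r$, and
\begin{equation}\label{bridge}
\mu(rt)=\E\mu(t+W_r),\qquad W_r=\nu(1-r^{-1})+\sigma\sqrt{r^{-2}-1}\,N'+\sum_j\frac{\iota_j\xi_j'-(1-r)}{r\lambda_j}.
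\end{equation}
If $\sigma>0$ or there are infinitely many $\lambda_j$, then $k$ is smooth. Differentiating (\ref{Lap}) and inverting the transform gives
\begin{equation}\label{score}
tk(t)=\nu k(t)-\sigma^2k'(t)+\sum_j\lambda_j^{-1}\{k(t)-\E k(t+\xi_j/\lambda_j)\}.
\end{equation}
Finally, dominated convergence gives
\begin{equation}\label{rho}
\rho(\theta):=\sum_j\min\{\theta^2/\lambda_j^2,\,|\theta/\lambda_j|\}=o(\theta^2),\qquad|\theta|\to\infty .
\end{equation}

\subsection{Proof of Lemma \ref{kernel}}

\emph{A general inequality.} Put $\Psi(v)=H(1,v)$ and suppose $\Psi\ge0$. By (\ref{bridge}), $H(r,c)=\E\Psi(c/r+W_r)$. Write $c/r+W_r=W'+\iota_1\xi_1'/(r\lambda_1)$. For $|c|\le B$ and $\ua/\oa\le r\le1$, the variable $W'$ has uniformly bounded mean and variance, so $P(|W'|\le C_2)\ge1/2$ for some $C_2$. Restrict to this event and to $\iota_1=1$, and integrate over $\xi_1'$. This gives
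\begin{equation}\label{pos}
H(r,c)\ge C^{-1}(1-r)\int_{C_2}^\infty\Psi(v)e^{-\lambda_1v}dv .
\end{equation}
We take $C_1\ge\max(C_2,2B+1)$.

Since $H(r,c)=r^{-1}\int\psi(t/r)\mu(t+c)dt$, part (i) implies $|\partial_r^2H|\le n^{o(1)}$ for $r$ in a compact subset of $(0,\infty)$. Once (i) and (ii) are known, Taylor's formula therefore gives
\begin{equation}\label{quot}
w(c)=\sqrt n\,H(1-n^{-1/2},c)+O(n^{-1/2+o(1)}).
\end{equation}
Thus the second claim of (iii) follows from the first.

\emph{The size of $\psi$ when $\sigma=0$.} Each factor in the product (\ref{psi}) is $q_\pm(z/|\lambda_j|)$, where $q_\pm(z)=(1\mp z)e^{\pm z}\E e^{-zU}$. Put $\eta_1=1+\eta$. For real $v$ and $\omega$ with $|v|$ small,
\[
\frac{|q_\pm(v+i\omega)|^2}{q_\pm(v)^2}=\frac{1+\omega^2/(1\mp v)^2}{1+\eta_1^2\omega^2/(1+\eta_1v)^2}
\left[1+\frac{\sin^2(K_0\eta_1\omega/2)}{\sinh^2\{K_0(1+\eta_1v)/2\}}\right].
\]
There are $v_0,\eta_2>0$, depending only on $\eta$, such that the first factor is at most $1-\eta_2(\omega^2\wedge1)$ for $|v|\le v_0$. For $K_0$ large, the second is at most $1+\eta_2(\omega^2\wedge1)$, and $1\le\E U\le1+\eta$. Thus $|q_\pm(v+i\omega)|\le q_\pm(v)=\exp\{-v\E U+O(v^2)\}$ for $|v|\le v_0$.

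Also, $q_\pm$ is the transform of a finite signed measure of compact support, so $|q_\pm(v+i\omega)|\le e^{C|v|}$ for $|v|\ge v_0$. In both cases,
\begin{equation}\label{q}
\log|q_\pm(v+i\omega)|\le-v\,\E U+C\min(v^2,|v|).
\end{equation}

The representation by signed measures shows that $\psi$ is smooth, with $T_n\le C\{1+t_n+L(\tau)\}$. Put $L'=t_n+L(\tau)\E U$. Invert (\ref{psi}) on the line $\mathrm{Re}\,z=\theta$, using (\ref{q}) and $|\E e^{-zX_0}|\le Ce^{|\theta|}(1+|z|)^{-5}$. For $l\le2$ this gives
\[
|\psi^{(l)}(t)|\le C\exp\{-\theta(t+L')+C|\theta|+C\rho(\theta)\}.
\]
Taking $\theta=2D(t+L')$ and using (\ref{rho}), we obtain $|\psi^{(l)}(t)|\le C_De^{-D(t+L')^2}$.

For a regular link and $\tau=\log n$, we have $t_n=O(1)$ and $L_n=O(\log\log n)$. In general, $t_n+L(\tau)\le\{\rho(\tau)+2\log n\}/\tau$. By (\ref{rho}), this is $o(\sqrt{\log n})$ if $\tau/\sqrt{\log n}\to\infty$ slowly enough, and we choose $\tau$ accordingly. This proves (i), and the claims of (iv) about $\psi$ and $T_n$.

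\emph{The moments when $\sigma=0$.} With independent copies $U_j$ of $U$, let
\[
X=C_1+t_n+X_0+\sum_{|\lambda_j|\le\tau}\frac{U_j}{|\lambda_j|}+Z_\tau,\qquad Z_\tau=\sum_{|\lambda_j|>\tau}\frac{1-\xi_j}{\lambda_j}.
\]
By (\ref{Lap}) and (\ref{psi}), $\int e^{-zv}\Psi'(v)dv=z\E e^{-zX}$ for imaginary $z$. Since $\Psi(-\infty)=0$, $\Psi$ is the density of $X$.

For $|v|\le1/2$ we have $e^{-v}/(1-v)\le e^{v^2}$. Chernoff's bound at $\pm\tau/2$ then gives $P(|Z_\tau|>t_n)\le2/n$. Since $\Psi(v)\le CP(X-X_0<v)$, it follows that $\Psi\le C/n$ on $(-\infty,C_1]$, which proves (ii). The variable $X$ has mean $L'+O(1)$ and bounded variance, so $P(C_1\le X\le L'+C)\ge1/2$. Hence (\ref{pos}) proves (iii) with $\uw=C^{-1}e^{-\lambda_1L'}$.

For $\theta=(1-\eta)\lambda_1$, Chernoff's bound also gives $\Psi(v)\le Ce^{\theta(v-L')}$. Separating the cases $W_r\le1$ and $W_r>1$, we find for $r$ near 1 that
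\[
H(r,c)\le C/n+Ce^{-\theta L'}\,\E(e^{\theta W_r}-1-\theta W_r).
\]
The expectation equals $\mathcal L(\theta/r)/\mathcal L(\theta)-1-\theta\nu(1-r^{-1})=O(1-r)$. Now (\ref{quot}) gives the bound on $\ow$ and completes (iv).

\emph{The case $\sigma>0$.} Construct $\psi$ and $X$ as above for the link with its normal term removed. There is $T^\circ=o(\sqrt{\log n})$, with $T^\circ\ge B$, such that $P(|X|>T^\circ)\le2/n$. Choose an even $K=o(\log n)$ with $(4T^\circ/\sqrt K)^K\le1/n$. This is possible because any fixed positive multiple of $\log n$ eventually satisfies the inequality.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density and put $p(v)=\varphi_\sigma(v)\sinh^K(v/\sqrt K)\ge0$. Expanding the power and completing squares shows that the kernel (\ref{psiG}) has $\Psi(v)=\E p(v-X)$. Its shifts are at most $\sigma^2\sqrt K$, and its coefficients have absolute sum at most $e^{\sigma^2K/2}=n^{o(1)}$. So (i) holds.

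We have $p\le C/n$ on $[-2T^\circ,2T^\circ]$ and $p\le Ce^{\sigma^2K/2}$ everywhere, which gives (ii). Finally, $p\ge e^{-CK}$ on $[\sqrt K,\sqrt K+1]$. The integral in (\ref{pos}) is therefore at least $n^{-o(1)}$, which gives (iii). \qed

\subsection{Proof of Lemma \ref{linear}}

\emph{The mediator layer.} By \textbf{C1} and Bernstein's inequality, the normalized local Gram matrix of $\hat{\bm\Gamma}(u)$ has eigenvalues in $[C^{-1},C]$, except with probability smaller than any power of $n$. On that event, the conditional squared bias and variance are $O(\Delta_n^2)$. Because of the truncation, $\sup_u\E|\hat{\bm\Gamma}(u)-\bm\Gamma(u)|^2\le C\Delta_n^2$.

Given $\hat{\bm\Gamma}$, the residuals are independent, and their common density is a mixture of translates of $f$. This density belongs to $\mathcal H(s'\vee1)$ and is within $O_p(\Delta_n)$ of $f$ in supremum norm. The usual uniform bound for kernel density estimates gives
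\[
\sup_{|e|\le\log n}|\hat f(e)-f(e)|=O_p(\Delta_n\sqrt{\log n}).
\]

For $a\in[\ua/2,2\oa]$, we have $f\ge f_*=n^{-o(1)}$ on the support of $\psi(a\,\cdot)$. By Lemma \ref{kernel}(i), $Y_i$, $Y_i^0$ and their first two derivatives in $a$ are bounded by $n^{o(1)}$. Since $f$ is Lipschitz, $Y_i-Y_i^0$ and its first derivative are bounded by
\[
n^{o(1)}\Big\{|\hat\epsilon_i-\epsilon_i|+\sup_{|e|\le\log n}|\hat f(e)-f(e)|\Big\}.
\]
Replacing $Y_i$ by $Y_i^0$ thus changes $\hat{\bm M}$ and its Jacobian by $O_p(n^{o(1)}\Delta_n)$, uniformly over the arguments used below.

\emph{The preliminary slope.} Let $M(a)=h^{-1}\E[1_{\mathcal U_h}(u)H\{\alpha(u)/a,c\}]$. Apply the inequality $\sup|S|\le|S(\ua)|+\int|S'|$ to the centered local average $S(a)$ of the $Y_i^0(a)$. Together with (\ref{H}) and (\ref{zeta}), this gives
\[
\sup_{a\in[\ua,\oa]}|\bm e_1^T\hat{\bm M}(a\bm e_1)-M(a)|=O_p(n^{-3\zeta+o(1)}).
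\]
By Lemma \ref{kernel}, $|M\{\alpha(u_0)\}|\le n^{-3\zeta+o(1)}$, whereas $M(a)\ge n^{-\zeta-o(1)}$ for $a\ge\alpha(u_0)+n^{-\zeta}/4$. Hence $0\le\tilde a-\alpha(u_0)\le n^{-\zeta}/4$ with probability tending to one.

\emph{The root.} Let $\bm a_*^T\bm b(u)$ be the Taylor polynomial of $\alpha$ at $u_0$. It differs from $\alpha$ by $O(h^s)$ on $\mathcal U_h$, and $|\bm a_*-\tilde a\bm e_1|\le n^{-\zeta}/2$ with probability tending to one. By (\ref{H}), the derivative of $Y^0$ at $\alpha(u)$ has conditional mean $w(c)/\alpha(u)$. Taylor's formula and Chebyshev's inequality give, uniformly on the ball of Step 3,
\[
\nabla\hat{\bm M}(\bm a)=\bm A+O_p(n^{-\zeta+o(1)}),\qquad
\hat{\bm M}(\bm a_*)=\bm\Xi+O_p(\ow h^s+n^{o(1)}\Delta_n).
\]
Lemma \ref{kernel} and \textbf{C1} give $\|\bm A^{-1}\|\le C/\uw$ and $\bm\Xi=O_p\{n^{o(1)}(nh)^{-1/2}\}$.

With probability tending to one, the map $\bm a\mapsto\bm a-\bm A^{-1}\hat{\bm M}(\bm a)$ therefore sends the ball into itself, with Lipschitz constant $n^{-\zeta+o(1)}$. Its unique fixed point $\hat{\bm a}$ satisfies
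\[
|\hat{\bm a}-\bm a_*+\bm A^{-1}\hat{\bm M}(\bm a_*)|\le n^{-\zeta+o(1)}|\hat{\bm a}-\bm a_*|,
\]
and the expansion follows. \qed

\subsection{Proofs of the Upper Bounds and Theorem \ref{clt}}

We have $\E|\bm\Xi|^2\le CV/(nh)+n^{-2+o(1)}$, where
\[
V=\sup_{|c|\le B,\ \ua\le a\le\oa}\int\frac{\psi(t)^2\mu(t+c)}{f(t/a)}\,dt .
\]
If $s'>s$ and $h=n^{-1/(2s+1)+o(1)}$, Lemma \ref{linear} yields
\begin{equation}\label{up}
|\hat{\bm\beta}(u_0)-\bm\beta(u_0)|=O_p\big\{(\ow/\uw)h^s+\uw^{-1}\sqrt{V/(nh)}\big\}.
\end{equation}
By Lemma \ref{kernel}, the quantities $\ow$, $1/\uw$ and $V$ are at most $n^{o(1)}$. In Theorem \ref{class}(a), the link is regular and $L_n$ is bounded, so all three are bounded. Taking $h=n^{-1/(2s+1)}$ proves the upper bounds of Theorem \ref{class}.

For Theorem \ref{sharp}, split the integral defining $V$ at $|t+L'|=\eta L_n$. On the outer part $|t|\le C|t+L'|$, so \textbf{C3} and Lemma \ref{kernel}(iv) with large $D$ bound the contribution by $Ce^{-L_n^2}$. On the inner part, use $\mu(t)\le Ce^{(1-\eta)\lambda_1t}$ and \textbf{C5}. For large $n$ we obtain
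\[
V\le\exp\{-\lambda_1L_n+Q(L_n/\ua)+O(\eta)\kappa_n\},
\]
where the constant in $O(\eta)$ does not depend on $\eta$. Hence $V/\uw^2\le e^{\{1+O(\eta)\}\kappa_n}$ and $\ow/\uw\le e^{O(\eta)\kappa_n}$. Since $\kappa_n=O\{(\log\log n)^2\}$, we may take $h=(ne^{-\kappa_n})^{-1/(2s+1)}$ in (\ref{up}). Letting $\eta\downarrow0$ proves the upper bound.

For Theorem \ref{clt}, let $\bm\Sigma=h^{-1}\E[1_{\mathcal U_h}(u)\bm b(u)\bm b(u)^TY^0\{\alpha(u)\}^2]$. By (\ref{shift}), $k\le\lambda_1\mu$. Since $w(c)=-\int\psi(t)\,t\,k(t+c)dt$, the Cauchy--Schwarz inequality gives
\[
w(c)^2\le CT_n^3\int\psi(t)^2\mu(t+c)\,dt .
\]
The eigenvalues of $\bm\Sigma$, like those of $\bm A$, therefore lie between $n^{-o(1)}$ and $n^{o(1)}$.

The summands of $\bm\Xi$ are bounded by $n^{o(1)}$, have conditional mean $O(n^{-1+o(1)})$, and vanish outside $\mathcal U_h$. By the Berry--Esseen theorem, $\bm e_1^T\bm A^{-1}\bm\Xi$ is uniformly asymptotically normal with variance $\bm e_1^T\bm A^{-1}\bm\Sigma\bm A^{-1}\bm e_1/(nh)$. By the choice of $\gamma$, the remainder in Lemma \ref{linear} and the error of $\hat{\bm\Gamma}(u_0)$ are smaller than the standard deviation by a power of $n$. The bounds of Section 5.2 show that $\hat{\bm A}-\bm A$ and $\hat{\bm\Sigma}-\bm\Sigma$ are $O_p(n^{-\zeta+o(1)})$. Slutsky's lemma completes the proof. \qed

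\subsection{Proof of the Lower Bounds in Theorem \ref{class}}

For a law $G$ on $[-B,B]$, let $P_{\delta,G}$ be the law of $(\epsilon,y)$ with success probability $\int\mu\{\ua(1+\delta)\epsilon+c\}dG(c)$. Write $d_H$ for the Hellinger distance.

\begin{lemma}\label{two}
Let $\log I_n=o(\log n)$ and $\delta_n=(nI_n)^{-s/(2s+1)}$. Suppose that a measurable family $G_\delta$, which may depend on $n$, satisfies
\[
d_H^2(P_{\delta,G_\delta},P_{0,G_0})\le I_n\delta^2,\qquad0\le\delta\le\delta_n .
\]
Then $R_n\ge\delta_n/C$ for large $n$, with $C$ independent of the sequence $I_n$.
\end{lemma}

\begin{proof}
Let $\bm\Gamma$ be a constant coordinate vector. Take a smooth function $\chi_0$ supported in $[-1,1]$ with $0\le\chi_0\le1=\chi_0(0)$. Put $h=\delta_n^{1/s}$ and $\delta(u)=\delta_n\chi_0\{(u-u_0)/h\}/C$.

Compare the model with $\alpha\equiv\ua$ and $c\sim G_0$ to the model with $\alpha(u)=\ua\{1+\delta(u)\}$ and $c\mid(u,\bm x)\sim G_{\delta(u)}$. For large $C$ and $n$, both satisfy \textbf{C2}. Since $nhI_n\delta_n^2=1$, their sample laws are within $1/4$ in total variation. Every estimator therefore has error at least $\ua\delta(u_0)/2$, with probability at least $3/8$, under one of them.

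To pass to the original GVCMM, divide $[0,1]$ into $M$ equal cells and attach an independent uniform variable to each. Define $c(u)$ by applying the quantile function of the required conditional law to the variable attached to the cell of $u$. For each realization, $d=c(u)-\bm\beta(u)^T\bm x$ has the form $\bm\alpha_1(u)^T\bm x$. Averaged over realizations, the sample law agrees with the one above on the event that the $u_i$ occupy distinct cells. This event has probability $1-O(n^2/M)$, and we let $M\to\infty$.
\end{proof}

We can realize $y$ as $1\{(Z-c)/(1+\delta)\le\ua\epsilon\}$. By data processing, it suffices to bound distances between the laws of
\[
S_\delta=(Z-c)/(1+\delta),\qquad c\sim G_\delta .
\]
We use the fact that differentiability in quadratic mean passes to any statistic, whose score is the conditional expectation of the original score (Le Cam and Yang, 1988).

\emph{Part (a).} Let every $G_\delta$ have the density $g(c)=B^{-1}\cos^2\{\pi c/(2B)\}$ on $[-B,B]$. The density $p$ of $Z-c$ satisfies
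\[
\int t^2p'(t)^2/p(t)\,dt\le\E\{(Z-c)^2(g'/g)(c)^2\}<\infty .
\]
The scale family $S_\delta$ thus has finite Fisher information, and Lemma \ref{two} applies with constant $I_n$.

\emph{Part (c).} If $c\sim N\{-\delta\nu,\sigma^2(2\delta+\delta^2)\}$, then $S_\delta$ has the law of $Z$. Take $\delta=1/(C\log n)$ with $C$ large. Conditioning $c$ on $[-B,B]$ changes its law by at most $n^{-2}$ in total variation. Hence the constant slopes $\ua$ and $\ua(1+\delta)$ give sample laws at distance $O(1/n)$, and the argument of Lemma \ref{two} applies.

\emph{Part (b).} Here $k$ is smooth and positive. Let $\|\cdot\|$ be the norm of $L^2(dt/k(t))$. We first show that
\begin{equation}\label{DC}
\|k^{(l)}\|\le\omega_1\cdots\omega_l\quad(l\ge1),\qquad\text{with }\omega_i\text{ nondecreasing and }\sum_i\omega_i^{-1}=\infty .
\end{equation}
Suppose $Z$ has independent summands with location Fisher informations $\omega_1^2,\ldots,\omega_l^2$. Then $(k^{(l)}/k)(Z)$ is the conditional expectation, given $Z$, of the product of the logarithmic derivatives of their densities. This gives the inequality.

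If $\sigma>0$, take normal summands with variances $\sigma^2/(2i^2)$. Otherwise, choose a sign for which the reciprocals of the $\lambda_j$ diverge, and list their moduli as $\lambda_1'\le\lambda_2'\le\cdots$. The decomposition preceding (\ref{bridge}) writes an exponential variable as one of any larger rate plus an independent remainder. So the $i$th block of three terms contains, up to sign and shift, a gamma variable with shape 3 and rate $\lambda_{3i}'$. Its information is $\lambda_{3i}'^2$, and (\ref{DC}) holds with $\omega_i=\lambda_{3i}'$.

Let $\mathcal C=\mathbb R$ if the $\lambda_j$ take both signs, and $\mathcal C=[0,\infty)$ otherwise. By (\ref{shift}), $\|k^{(l)}(\cdot+v)\|\le e^{\lambda_1v/2}\|k^{(l)}\|$ for $v\ge0$, with the mirror bound for negative $v\in\mathcal C$. Differentiating (\ref{score}) gives
\begin{equation}\label{score2}
(tk)'=\nu k'-\sigma^2k''+\sum_j\lambda_j^{-1}\{k'-\E k'(\cdot+\xi_j/\lambda_j)\}.
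\end{equation}
The series converges in norm, since its $j$th term has norm at most $\lambda_j^{-2}\|k''\|\,\E(\xi_je^{\xi_j/2})$.

We claim that $(tk)'$ lies in the closed span of $\{k(\cdot+v)-k:0<v\le B\}$. Let $\phi\in L^2(k\,dt)$ annihilate this set, and put $\Phi(v)=\int\phi(t)k(t+v)dt$. Then $\Phi$ is constant on $[0,B]$. On each compact subinterval of $\mathcal C$, it satisfies $|\Phi^{(l)}|\le C\omega_1\cdots\omega_l$ for all $l$. The Denjoy--Carleman theorem states that, under (\ref{DC}), functions with such bounds are determined by their derivatives at one point (H\"ormander, 1990, Theorem 1.3.8). Thus $\Phi$ is constant on $\mathcal C$. By (\ref{score2}), $\int\phi\,(tk)'=0$, which proves the claim.

Given $\varepsilon\in(0,1)$, choose finitely many $v_i\in(0,B]$ and coefficients $p_i$ such that
\[
\Big\|(tk)'-\sum_ip_i\{k(\cdot+v_i)-k\}\Big\|^2\le\varepsilon .
\]
Let $G_0$ put mass $1-\varepsilon$ at zero and spread mass $\varepsilon$ equally over the $v_i$. For small $|\delta|$, obtain $G_\delta$ by moving the signed mass $\delta(1-\varepsilon)p_i$ from each $v_i$ to zero.

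The joint law of $(c,S_\delta)$ is differentiable in quadratic mean, because $\|k'\|$ and $\|(tk)'\|$ are finite. The density of $S_\delta$ is $(1+\delta)\int k\{(1+\delta)t+c\}dG_\delta(c)$. By the Cauchy--Schwarz inequality, its Fisher information at zero is at most
\[
(1-\varepsilon)\varepsilon+\varepsilon\max_{0\le v\le B}\|(tk)'-vk'\|^2\le C\varepsilon .
\]
Lemma \ref{two} gives $\liminf R_n/r_n\ge C^{-1}\varepsilon^{-s/(2s+1)}$. Since $\varepsilon$ is arbitrary, $R_n/r_n\to\infty$. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{sharp}}

Take $\tau=\tau_0\log n$, with a small constant $\tau_0$ to be chosen. Let $J$ be the number of $j$ with $|\lambda_j|\le\tau$. Regularity gives $J\le C\tau$ and $L(\tau)=L_n+O(1)$.

\emph{Decomposing the scale derivative.} Identity (\ref{score}) reads $tk(t)=\langle\mathcal T,k(t+\cdot)\rangle$, where $\mathcal T$ is a distribution of order one. It equals $-\sum_{\lambda_j>0}e^{-\lambda_jv}$ on $v>0$ and $\sum_{\lambda_j<0}e^{-\lambda_jv}$ on $v<0$.

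For $j\le J$, let $\gamma_j=(1+\eta)\lambda_j$ if $\lambda_j>0$, and $\gamma_j=|\lambda_j|$ otherwise. Define
\[
\Pi(z)=\prod_{j\le J}(1+z/\gamma_j),\qquad L''=\sum_{j\le J}\gamma_j^{-1},\qquad\phi(v)=\sum_{\lambda_j>0}\frac{e^{-\lambda_jv}}{\Pi(\lambda_j)} .
\]
Then $L(\tau)/(1+\eta)\le L''\le L(\tau)$. Let $\chi$ be the distribution function of an average of $J+1$ independent uniform variables on $[B/4,B/2]$, so that $|\chi^{(l)}|\le(CJ)^l$ for $l\le J$. Put
\[
\mathcal T_+=\Pi(-\partial_v)(\chi\phi).
\]
This function vanishes for $v\le B/4$ and equals $-\mathcal T$ for $v>B/2$.

The function $\phi$ is analytic and bounded on $\mathrm{Re}\,v\ge B/8$, uniformly in $n$. Cauchy's estimates and Leibniz's rule give $|(\chi\phi)^{(l)}|\le C(CJ)^l$ for $l\le J$. By regularity,
\[
|\mathcal T_+|\le C\prod_{j\le J}(1+CJ/j)\le e^{CJ}.
\]
The mirror construction gives a function $\mathcal T_-$ that vanishes for $v\ge-B/4$ and equals $-\mathcal T$ for $v<-B/2$. Hence $\mathcal T+\mathcal T_++\mathcal T_-$ is supported in $[-B/2,B/2]$.

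Fix a smooth density $g$ supported in $[-B/4,B/4]$. For any function $p$, write $F_p(t)=\int\mu(t+c)p(c)dc$. Set
\[
\dot g(c)=-\partial_c\big[\{(\mathcal T+\mathcal T_++\mathcal T_-)*g\}(c)-cg(c)\big],\qquad
\mathcal E_\pm(t)=\int k(t+v)(\mathcal T_\pm*g)(v)\,dv .
\]
Writing $t=(t+c)-c$ and integrating by parts, we obtain
\begin{equation}\label{dec}
tF_g'(t)=F_{\dot g}(t)-\mathcal E_+(t)-\mathcal E_-(t).
\end{equation}
Here $\dot g$ is supported in $[-3B/4,3B/4]$, has integral zero, and satisfies $|\dot g|+|\dot g'|\le e^{CJ}$.

\emph{Bounding the remainder.} We have
\[
\int e^{-zt}\mathcal E_+(t)dt=\mathcal L(z)\Pi(z)\int e^{zv}\chi(v)\phi(v)dv\int e^{zc}g(c)dc .
\]
This holds for $\theta=\mathrm{Re}\,z\in[-\tau/2,\lambda_1/2]$, because $\Pi$ cancels the poles at the negative $\lambda_j$ with $j\le J$. The factors of $\mathcal L\Pi$ are of three kinds.
\begin{itemize}
\item If $j\le J$ and $\lambda_j<0$, the factor is $e^{z/\gamma_j}$.
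\item If $j\le J$ and $\lambda_j>0$, put $v=\theta/\lambda_j\le1/2$. The modulus of the factor is monotone in $|\mathrm{Im}\,z|$, so it is at most
\[
e^{-v}\max\Big\{\frac{|1+v/(1+\eta)|}{1-v},\frac1{1+\eta}\Big\}\le\exp\{\theta/\gamma_j+C\min(v^2,|v|)\}.
\]
\item If $j>J$, the modulus is at most $\exp(\theta^2/\lambda_j^2)$.
\end{itemize}
In addition, the $L^2(dv)$ norm of $e^{\theta v}\chi(v)\phi(v)$ is at most $C/\Pi(\lambda_1)\le Ce^{-\lambda_1L''}$. Plancherel's identity gives
\begin{equation}\label{Pl}
\int\mathcal E_+(t)^2e^{-2\theta(t+L'')}dt\le C\exp\{-2\lambda_1L''+C|\theta|+C\rho(\theta)\}.
\end{equation}

Let $\mu_*=\min(\mu,1-\mu)$. By (\ref{shift}) and its mirror image, $1/\mu_*(t)\le Ce^{-\lambda_1t}$ for $t\le0$, and $1/\mu_*(t)\le Ce^{C|t|}$ for all $t$. Split the integral $\int\mathcal E_+(t)^2f(t/\ua)/\mu_*(t)\,dt$ at $t=-(1-\eta)L''$. By (\ref{Pl}) with $\theta=\lambda_1/2$, the left part is at most
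\[
Ce^{-\lambda_1L''}f\{(1-\eta)L''/\ua\}.
\]
On the right part, $t+L''\ge\eta L''$ and $1/\mu_*(t)\le Ce^{C(t+L'')}$. Apply (\ref{Pl}) with $\theta=-DL''$ for fixed $D$, which is allowed because $L''=o(\tau)$. By (\ref{rho}), the right part is at most $\exp\{-(D\eta+o(1))L''^2\}$. By \textbf{C3}, this is negligible when $D$ is large.

The same argument applies to $\mathcal E_-$, with $|\lambda_-|\ge\lambda_1$ in place of $\lambda_1$. By \textbf{C5}, there is a constant $C_3$, independent of $\eta$, such that for large $n$
\begin{equation}\label{info}
\int\frac{(\mathcal E_++\mathcal E_-)^2(t)}{\mu_*(t)}f(t/\ua)\,dt\le I_n^*:=\exp\{-(1-C_3\eta)\kappa_n\}.
\end{equation}

\emph{The least favorable family.} Let $I_n=CI_n^*$ with $C$ large, and define $\delta_n$ as in Lemma \ref{two}. Since $\delta_n=n^{-s/(2s+1)+o(1)}$, we can choose $\tau_0$ so that the bound $e^{CJ}$ on $|\dot g|+|\dot g'|$ is at most $\delta_n^{-1/4}$. Let $g_1$ be a smooth density supported in $[-B,B]$ and positive on $[-3B/4,3B/4]$. For $0\le\delta\le\delta_n$ and large $n$,
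\[
g_\delta^*=(1-\delta_n^{1/2})g+\delta_n^{1/2}g_1-\delta\dot g
\]
is a probability density on $[-B,B]$. Let $G_\delta$ be its law.

For smooth $p$ supported in $[-B,B]$ and $l\ge1$, we have $F_p^{(l)}=(-1)^lF_{p^{(l)}}$ and $\int p^{(l)}=0$. By (\ref{shift}) and its mirror image, $|F_p^{(l)}(t')|\le C\mu_*(t)\int|p^{(l)}|$ for all $t'$ between $t$ and $(1+\delta)t$. The same inequalities give $F_{g_0^*}(1-F_{g_0^*})\ge\mu_*/C$. Taylor's formula and (\ref{dec}) now yield
\[
F_{g_\delta^*}\{(1+\delta)t\}-F_{g_0^*}(t)=-\delta(\mathcal E_++\mathcal E_-)(t)+O\{\delta\,\delta_n^{1/2}(1+t^2)\mu_*(t)\}.
\]
Bounding the squared Hellinger distance by the Bernoulli $\chi^2$ divergence and using (\ref{info}), we find
\[
d_H^2(P_{\delta,G_\delta},P_{0,G_0})\le C\delta^2(I_n^*+\delta_n)\le I_n\delta^2 .
\]
Lemma \ref{two} gives $R_n\ge C^{-1}(nI_n)^{-s/(2s+1)}$. Letting $\eta\downarrow0$ completes the proof. \qed

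\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allison PD (1999) Comparing logit and probit coefficients across groups. Sociol Methods Res 28:186--208

Baron RM, Kenny DA (1986) The moderator--mediator variable distinction in social psychological research. J Pers Soc Psychol 51:1173--1182

Bonhomme S, Jochmans K, Weidner M (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304

Cai X, Coffman DL, Piper ME, Li R (2022) Estimation and inference for the mediation effect in a time-varying mediation model. BMC Med Res Methodol 22

Fan J, Zhang W (1999) Statistical estimation in varying coefficient models. Ann Statist 27:1491--1518

Gail MH, Wieand S, Piantadosi S (1984) Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. Biometrika 71:431--444

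Hirschman II, Widder DV (1955) The Convolution Transform. Princeton University Press

H\"ormander L (1990) The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer

Ishwaran H (1996a) Identifiability and rates of estimation for scale parameters in location mixture models. Ann Statist 24:1560--1571

Ishwaran H (1996b) Uniform rates of estimation in the semiparametric Weibull mixture model. Ann Statist 24:1572--1585

Ishwaran H (1999) Information in semiparametric mixtures of exponential families. Ann Statist 27:159--177

Le Cam L, Yang GL (1988) On the preservation of local asymptotic normality under information loss. Ann Statist 16:483--520

Lewbel A (2000) Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. J Econometrics 97:145--177

Li M, Zhang P, Bing X (2026) Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445

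Liu J, Liao Y, Li R (2022) Generalized varying coefficient mediation models. arXiv:2212.02043

Mackey L, Syrgkanis V, Zadik I (2018) Orthogonal machine learning: power and limitations. Proc 35th International Conference on Machine Learning

Mood C (2010) Logistic regression: why we cannot do what we think we can do, and what we can do about it. Eur Sociol Rev 26:67--82

Neuhaus JM, Jewell NP (1993) A geometric approach to assess bias due to omitted covariates in generalized linear models. Biometrika 80:807--815

Prentice RL (1976) A generalization of the probit and logit methods for dose response curves. Biometrics 32:761--768

Schoenberg IJ (1951) On P\'olya frequency functions I. J Analyse Math 1:331--374

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. Ann Statist 8:1348--1360

Tchetgen Tchetgen EJ, Robins JM, Rotnitzky A (2010) On doubly robust estimation in a semiparametric odds ratio model. Biometrika 97:171--180

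Wang Z, Louis TA (2003) Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. Biometrika 90:765--775

Yang K, Wu Y (2026) Exact global minimax risk near nonidentification. arXiv:2610.32546

Yatchew A, Griliches Z (1985) Specification error in probit models. Rev Econ Stat 67:134--139
\endgroup

\end{document}
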